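# Steady-State Duration of Starvation and Unfairness in the Saturated Aloha Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Starvation under exponential backoff is usually diagnosed by an infinite second moment of the service time. This test does not say how long a typical node waits, or how many nodes are being served. We answer both questions for the exact Markov chain of $N$ saturated slotted-Aloha nodes, without a decoupling approximation. We assume steady state, unlimited backoff stages, and a fixed backoff factor $r$ and initial window $r_0$ with $r_0>r>1$. The number of distinct nodes served in $T$ slots is of order $\min\{N,\ln T\}$ in probability. The service time $Y$ in progress at a given node is $e^{\Theta(N)}$ in probability, although the mean service time per packet, $E[X]$, is only $\Theta(N)$. The throughputs of the nodes take $e^{\Theta(N)}$ slots to equalize. We also prove that $E[\ln Y]\ge(1-o(1))E[X]\ln r/(r_0-r)$ as $N\to\infty$. The decoupled model has $r_0$ in place of $r_0-r$, and it underestimates the geometric mean of $Y$ by a factor exponential in $N$. For $r=2$ and $r_0=4$, it predicts $e^{(0.5+o(1))N}$, whereas the true value is at least $e^{(0.75-o(1))N}$.**

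## 1. Introduction

A saturated Aloha network can keep its channel productive while serving individual nodes very badly. To quantify this, Liew, Zhang and Chen [1] introduced the service time $Y$ seen by inspecting a busy node at a random instant. They called the network starved when $E[Y]=\infty$, and used a decoupled "proxy system" to find the number of nodes at which this happens. Their simulations also showed per-node throughputs that remained unequal over long runs.

An infinite mean may come from very rare events, so this criterion leaves the severity of starvation open. This paper asks how large $Y$ typically is, how many nodes receive any service in a given period, and how long the unfairness lasts. We study the real saturated system in steady state, with fixed $r_0>r>1$. There are two contributions:

1. We determine the order of each of these three quantities, uniformly in $N$.
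2. We give an explicit lower bound on the exponential growth rate of $Y$, which shows that the proxy system has the wrong rate.

The first contribution consists of Theorems 1–3. In $T$ slots the network delivers $\Theta(T)$ packets on average, but they come from only about $\ln T$ nodes, however large $N$ is. Hence almost every node receives nothing when $\ln T\ll N$. When $\ln T\gg N$, the deliveries are shared almost equally. Accordingly, $\ln Y$ is of order $N$.

The second contribution is Theorem 4. The true growth rate of $E[\ln Y]$ is at least $(r_0-1)/(r_0-r)$ times that of the proxy system. As $r_0\downarrow r$, the true rate is of exact order $1/(r_0-r)$, while the proxy rate stays bounded. Thus a large population does not make decoupling accurate for this purpose.

**Related Work**

Kwak, Song and Miller [2] computed the saturation throughput under decoupling and noticed starvation in simulations. Cho and Jiang [3] studied heavy tails and short-term fairness in a decoupled model. Mean-field limits such as [4] justify decoupling when transmission probabilities shrink like $1/N$, which is not our setting.

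For the real system, Barletta and Borgonovo [5] showed that a steady state exists exactly when $r_0>r$. With Filippini [6], they studied the tail of the access delay and showed numerically that decoupling misjudges the throughput. A tail exponent at fixed $N$, however, does not locate the bulk of the distribution as $N$ grows. Combes, Mathieu and Bonald [7] recently described an "implicit admission control", in which only a subset of the nodes uses the channel. They support it with recurrence criteria and experiments. Theorem 1 shows that this effect occurs throughout the positive recurrent regime and gives the size of the subset. We know of no earlier bounds of this kind that are uniform in $N$. The instability theorems of [8] and [9] concern a different, infinite-population model.

Our use of sums of ranked coordinates in Section 4.1 is borrowed from the theory of rank-based diffusions [10]. The comparison argument in Section 3.3 is an instance of the maximum principle.

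Section 2 sets up the model. Section 3 bounds how deeply the nodes back off. Section 4 proves the opposite bounds and derives Theorems 1–3. Section 5 treats the growth rate, and Section 6 concludes.

## 2. System Model and Drift Analysis

### 2.1 System Model

**Real System**

There are $N\ge2$ nodes, each of which always has a packet. Node $i$ has backoff stage $B_i\ge0$ and window $W_i=w_{B_i}$, where $w_k=r_0r^k$. In each slot the nodes transmit independently, with probabilities $1/W_i$. A lone transmitter succeeds and returns to stage 0. If several nodes transmit, each of them moves up one stage. We assume throughout that
$$r>1,\qquad \kappa:=r_0-r>0.$$

The state $\mathbf W(t)$ at the start of slot $t$ is an irreducible Markov chain. It is positive recurrent by [5]; a short proof also appears in Section 3.4. Unless stated otherwise, $\Pr$ and $E$ refer to the stationary chain.

Let $S$ be the total throughput. A service time $X$ is the interval between consecutive successes of a node, so its mean per packet is $E[X]=N/S$. Let $Y$ be the service time of node 1 that contains slot 0. This is the length-biased variable of [1].

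The letters $c,C$ denote positive constants that may change from line to line. They depend only on $r$ and $r_0$ unless we say otherwise.

**Proxy System**

In the proxy system, each attempt collides independently with probability $p_c$, and $E[X]=r_0/(1-p_cr)$ [1]. The stationary stage is geometric with ratio $p_cr$, so its mean is $E[X]/r_0-1$. The number of further collisions of the current packet has bounded mean. Therefore, as $N\to\infty$, the proxy system has
$$E[\ln Y]\sim\frac{\ln r}{r_0}E[X]\sim\frac{\ln r}{r_0S_s}N,\qquad S_s=\frac{r-1}{r}\ln\frac{r}{r-1}.\tag{1}$$
This suggests exponential growth in the real system too. We use (1) only for comparison.

### 2.2 Drift of the Windows

Define the following functions of the state:
$$G=\sum_i\frac1{W_i},\quad I=\prod_i\Big(1-\frac1{W_i}\Big),\quad s_i=\frac{I}{W_i-1},\quad s=\sum_is_i,\quad Z=rI-(r-1).$$
Here $G$ is the attempt rate, $I$ is the idle probability, and $s_i$ is the success probability of node $i$. Note that $-(r-1)\le Z\le1$.

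Write $\Delta f$ for the one-slot increment of $f$, and $\mathcal Lf$ for its conditional mean given the state. Since $s_iW_i=I+s_i$,
$$\mathcal LW_i=\Big(\frac1{W_i}-s_i\Big)(r-1)W_i+s_i(r_0-W_i)=\kappa s_i-Z.\tag{2}$$
Checking the cases $B_i<k$, $B_i=k$ and $B_i>k$ gives
$$\mathcal L\big[W_i1\{B_i\le k\}\big]=\kappa s_i-Z1\{B_i<k\}-1\{B_i=k\}+rs_i1\{B_i\ge k\}.\tag{3}$$

Let $n_k$ be the number of nodes at stage $k$, with $n_{<k}$, $n_{\le k}$ and $n_{\ge k}$ defined likewise. Put $f_k=\sum_{j\le k}w_jn_j$ and $s_{\ge k}=\sum_{B_i\ge k}s_i\le N/w_k$. Summing (3) gives
$$\mathcal Lf_k=\kappa s-n_{<k}Z-n_k+rs_{\ge k}.\tag{4}$$
Only transmissions from stages $k-1$ and above can change $n_{<k}$. Hence $E|\Delta n_{<k}|\le rN/w_k$.

### 2.3 Averaging over a Time Scale

For $T>0$, let $\tau$ be an independent geometric time on $\{0,1,\dots\}$ with mean $T$. Let $R_Tf(\mathbf w)$ be the expectation of $f(\mathbf W(\tau))$ when the chain starts from $\mathbf w$. On bounded functions $R_T=(1-T\mathcal L)^{-1}$, so
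$$\mathcal LR_Tf=R_T\mathcal Lf=\frac{R_Tf-f}{T},\qquad T\partial_TR_Tf=(R_T-1)R_Tf.\tag{5}$$
The formula for $R_T\mathcal Lf$ also holds for unbounded $f$ with bounded $\mathcal Lf$, by telescoping.

The probabilities that node $i$ does and does not transmit before time $\tau$ are
$$u_i=\frac{T}{T+W_i},\qquad v_i=1-u_i=\frac{W_i}{T+W_i}.$$
A silent node keeps its window. Thus, for $T\ge1$,
$$R_Tv_i\ge v_i^2,\qquad R_T(v_i^2)\ge v_i^3,\qquad R_T(1/W_i)\le u_i+v_i/W_i\le2u_i.\tag{6}$$

## 3. Backoff-Depth Analysis

As in [1], we proceed by a global, a local and a coupling step. Here each step is an inequality for the real system, valid from every initial state. When $r<r_0\le2r$, the constants $c,C,a_0,c_j,A,\delta$ of this section can be chosen to depend on $r$ alone.

### 3.1 Global Analysis

We first rule out a channel that alternates between silence and heavy collisions without delivering packets.

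**Observation 1:** There is $a_0>0$ such that, for all $N$, all $T\ge1$ and all states, $-(r-1)/2\le R_TZ\le1/2$ implies $R_Ts\ge a_0$.

*Proof.* Put $\eta=\min\{1,r-1\}/(8r)$. The hypothesis gives $R_TI\ge4\eta$ and $R_T(1-I)\ge4\eta$. Since all windows exceed $r$,
$$s\ge GI\ge Ge^{-rG/(r-1)}.\tag{7}$$

In a collision, $G$ falls by at most a factor $r$. So $1/G$ increases by at most $(r-1)G^{-2}\sum1/W_i$, where the sum is over the transmitters. Node $i$ collides with probability at most $\min\{1,G\}/W_i$, and $\sum_iW_i^{-2}\le G\min\{1,G\}$. After a success, $1/G\le r_0$. Therefore
$$\mathcal L(1/G)\le(r-1)\min\{G,1/G\}+s(r_0-1/G)\le\eta+Cs-I.$$
The last step uses (7), which gives $s/G\ge I$ and bounds $s$ below when $G$ lies in a compact subset of $(0,\infty)$. Also $\mathcal L(1/G)\ge-s/G\ge-1$, so (5) applies and gives
$$4\eta\le R_TI\le\eta+CR_Ts+1/(TG).$$
This proves the claim if $TG\ge1/\eta$.

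If $TG<1/\eta$, then (6) gives $R_TG\le2TG<2/\eta$. In every state, $1-I\le\eta^2G+Cs$. This is trivial for $G\ge\eta^{-2}$, and otherwise follows from $1-I\le G$ and (7). Averaging gives $4\eta\le2\eta+CR_Ts$. ∎

### 3.2 Local Analysis

We count the nodes that are active on time scale $T$ by
$$\hat n_T=\sum_i\chi_i,\qquad \chi_i=1-\tfrac12(v_i+v_i^2).$$
Note that $u_i\le\chi_i\le\min\{1,\tfrac32u_i\}$. For a function $f$ of the state and of $T$, put
$$\mathcal Af=R_Tf-f-T\partial_Tf.$$

**Observation 2:** There is $c_1>0$ such that, for all $N$, all $T\ge1$ and all states,
$$-\mathcal A\hat n_T\ge c_1\big(\kappa R_Ts-\hat n_TR_TZ\big).$$

*Proof.* Fix a node, and drop the subscripts from $u_i,v_i,\chi_i$ and $R_T$. We have $T\partial_Tv=-uv$. By (6),
$$\mathcal Av=Rv-v^2\ge0,\qquad \mathcal A(v^2)\ge v^3-v^2+2uv^2=uv^2.$$
Hence $-2\mathcal A\chi\ge u(Rv-v^2)+uv^2=uRv$. It now suffices to prove
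$$\kappa Rs_i-\chi RZ\le CuRv\tag{8}$$
and sum over the nodes.

Suppose $W_i>T$. Then $Rv\ge1/4$, $Rs_i\le2u$ and $-\chi RZ\le\frac32(r-1)u$. These give (8).

Suppose $W_i\le T$, so that $u\ge1/2$. Let $f=\min\{W_i,T\}$. In every state, $f\le2Tv$ and
$$\mathcal L(W_i-f)\le(r-1)1\{W_i>T/r\}\le(r^2-1)v.$$
By (2) and (5),
$$R(\kappa s_i-Z)\le(r^2+1)Rv-W_i/T.$$
Adding the inequality $(1-\chi)RZ\le1-\chi\le v\le W_i/T$ gives (8). ∎

### 3.3 Coupling Analysis

Set $a=c_0\kappa$, where $c_0=\min\{a_0,\,1/(4r_0),\,(r-1)/(2r_0)\}$. Then $a\le\min\{\kappa a_0,\,1/4,\,(r-1)/2\}$.

**Observation 3:** There are $A,\delta>0$ such that, for all $N$, all $T>1$ and all states,
$$R_T\Big(\frac{\kappa s}{N}-Z\Big)\le a\left[\omega\sqrt{1+\hat n_T}-\frac{1-\hat n_T/N}{1+\hat n_T}\right],\tag{9}$$
where $\omega=A\xi^{-3/2}e^{-\delta\xi/N}$ and $\xi=a\ln T$.

*Proof.* Put $\ell=\ln T$. Denote the left side by $H$, the right side by $\Phi(\hat n_T,\ell)$, and their difference by $F=H-\Phi$. Write
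$$n=\hat n_T,\qquad\sigma=\kappa R_Ts,\qquad z=R_TZ,\qquad\rho=\sigma-nz=nH+\sigma(1-n/N).$$

The function $\Phi$ is increasing and concave in $n\in[0,N]$. By (5), $\partial_\ell H=R_TH-H$. By Observation 2, $\partial_\ell n\ge R_Tn-n+c_1\rho$. Concavity gives $R_T\Phi-\Phi\le\Phi_n(R_Tn-n)$. Together these imply
$$\partial_\ell F\le R_TF-F-(\Phi_\ell+c_1\Phi_n\rho).\tag{10}$$
We show that the last bracket is nonnegative wherever $F>0$.

Assume $F>0$, so that $H>-a$. Since $s\le G$ and $1-Z=r(1-I)\le rG$, (6) gives $H\le-1+2r_0n$. Hence $n\ge1/(4r_0)$. There are two cases.

- If $\sigma\ge a$, then $H>\Phi$ directly gives $\rho\ge an\omega\sqrt{1+n}$.
- If $\sigma<a$, then $R_Ts<a_0$ and $z=\sigma/N-H<2a\le1/2$. Observation 1 forces $z<-(r-1)/2\le-a$, so $\rho\ge an$. Also $\rho\ge nH\ge an(\omega\sqrt{1+n}-1)$. Adding these gives $2\rho\ge an\omega\sqrt{1+n}$.

In both cases $\rho\ge c_2a\omega(1+n)^{3/2}$. Differentiating $\Phi$, we obtain
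$$\frac{\Phi_\ell+c_1\Phi_n\rho}{a^2\omega\sqrt{1+n}}\ge c_1c_2\Big(\frac{\omega\sqrt{1+n}}2+\frac1{1+n}\Big)-\frac3{2\xi}-\frac\delta N.$$
The sum in parentheses is at least $1/(2N)$. It is also at least $(\omega/2)^{2/3}$, a weighted geometric mean of its two terms. So the right side is at least
$$c_3\Big(\omega^{2/3}+\frac1N\Big)-\frac3{2\xi}-\frac\delta N,$$
where $c_3$ does not depend on $A$ or $\delta$.

Take $\delta=c_3/3$, and choose $A$ with $c_3A^{2/3}\ge3e/2$. If $\xi\ge N/\delta$, the term $c_3/N$ covers both negative terms. If $\xi<N/\delta$, then $c_3\omega^{2/3}\ge3/(2\xi)$. The bracket in (10) is therefore nonnegative.

Finally, let $\mu(\ell)$ be the supremum of $F^+$ over all states. This function is bounded, and it vanishes for small $\ell$ because $\omega\to\infty$. By (10), $\partial_\ell F\le\mu(\ell)$ wherever $F>0$. Hence $\mu(\ell)\le\int_0^\ell\mu$, and Gronwall's inequality gives $\mu=0$. ∎

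### 3.4 Consequences for the Steady State

Let $\overline W=\sum_iW_i/N$. By (2), the left side of (9) is $H=R_T\mathcal L\overline W$. Each window above $T$ contributes at least $3/8$ to $N-\hat n_T$. So, for fixed $N$ and large $T$, (9) bounds $H$ by a negative constant outside a finite set. On the other hand, (5) gives
$$R_{T'}H\ge-R_T\overline W/T'\to0\qquad(T'\to\infty).$$
That finite set must therefore retain positive mass, and the chain is positive recurrent.

It follows that $R_{T'}g\to E[g]$ for bounded $g$. By (5),
$$E[\mathcal Lf]\ge0\quad\text{whenever $f\ge0$ and $\mathcal Lf$ is bounded.}\tag{11}$$
In particular $\kappa S/N\ge E[Z]$. Taking expectations in (9) and letting $T\to\infty$ gives the reverse inequality. If $\kappa S<a$, then $0\le E[Z]<1/4$, and Observation 1 with $T\to\infty$ gives $S\ge a_0$, a contradiction. Thus
$$E[Z]=\kappa S/N,\qquad S\ge c_0.\tag{12}$$
These two facts are tools here, and we claim no novelty for them. They imply $E[X]=\Theta(N)$.

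By (12), the expectation of (9) reads
$$E\left[\frac{1-\hat n_T/N}{1+\hat n_T}\right]\le\omega\,E\sqrt{1+\hat n_T}.\tag{13}$$
By symmetry, $\Pr[W_1>T]\le\frac83E[1-\hat n_T/N]\le\frac83(1+N)^{3/2}\omega$. Consequently,
$$\Pr[W_1>T]\le CT^{-c\kappa/N}\qquad(T\ge1).\tag{14}$$
For $\xi\ge N$ this follows from the formula for $\omega$, and for $\xi<N$ it is trivial.

## 4. Starvation

### 4.1 Spread of the Backoff Stages

Section 3 shows that the stages are typically at most of order $N$. We now show that they cannot be packed more tightly. Rank the nodes by increasing stage, breaking ties by label, and let $B_{(m)}$ be the stage of rank $m$.

**Observation 4:** For all $k\ge0$ and $m\ge1$, we have $\Pr[n_{\le k}\ge m]\le C(k+1)/m$.

*Proof.* We may take $m\le N$ to be an integer. Let $U_m$ be the sum of the $m$ smallest windows. Its drift is bounded by $rN$ in absolute value.

Suppose that $B_{(m)}=l$, and that $j$ of the nodes at stage $l$ have rank at most $m$. Form $\min\{j,n_l-j\}$ disjoint pairs $(i,i')$ at stage $l$, with $i$ among the first $m$ nodes and $i'$ outside them. Let $W_i^{\rm new}$ be the window after one slot. Since $U_m$ is a minimum over sets of $m$ nodes, we may exchange the members of any pair. Thus
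$$U_m^{\rm new}\le\sum_{\text{first }m\text{ nodes}}W_i^{\rm new}-\sum_{\text{pairs}}\big(W_i^{\rm new}-W_{i'}^{\rm new}\big)^+.$$

If $n_l\ge3$, each term of the last sum has conditional mean at least $c$:

- For $l\ge1$, exactly one member of the pair transmits with probability $2w_l^{-1}(1-w_l^{-1})$. This separates their windows by at least $(1-1/r)w_l$, and the sign of the difference is symmetric.
- For $l=0$, use the event that $i$ and a third node at stage 0 transmit while $i'$ does not.

Put $q_m=\min\{j,n_l-j\}1\{n_l\ge3\}$. By (2), $\mathcal LU_m\le\kappa-mZ-cq_m$. Then (11) and (12) give $E[q_m]\le C$.

Now let $n_l'$ count those of the first $m$ nodes that are at stage $l$. Since $\sum_{j=1}^n\min\{j,n-j\}=\lfloor n^2/4\rfloor$,
$$q_1+\dots+q_m\ge\tfrac14\sum_ln_l'(n_l'-2).$$
Hence $E\sum_l(n_l')^2\le Cm$. On the event $n_{\le k}\ge m$, the sum $\sum_l(n_l')^2$ is at least $m^2/(k+1)$. Markov's inequality finishes the proof. ∎

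Define $\Gamma_T=\sum_i\min\{1,T/W_i\}$, so that $\hat n_T\le\frac32\Gamma_T$. Then
$$E\sqrt{n_{\le k}}\le C\sqrt{k+1},\qquad E\sqrt{\Gamma_T}\le C\sqrt{\ln T}\quad(T\ge2).\tag{15}$$
The first bound follows by integrating the tail in Observation 4. For the second, take the least $k$ with $w_k\ge T$. Then $\Gamma_T\le\sum_{j\ge k}r^{k-j}n_{\le j}$, and the square root is subadditive.

### 4.2 Number of Nodes Served

Let $M(T)$ be the number of distinct nodes that succeed in slots $0,\dots,T-1$.

**Theorem 1:** In the stationary saturated network with $r_0>r>1$, for all $N\ge2$ and integers $T\ge2$,
$$E\sqrt{M(T)}\le C\sqrt{\ln T},\qquad E\left[\frac1{1+M(T)}\right]\le\frac C{\ln T}+\frac2N.$$
Thus the ratio $(1+M(T))/\min\{N,\ln T\}$ and its reciprocal are bounded in probability, uniformly in $N$ and $T$.

*Proof.* A node must transmit in order to succeed, so $E[M(T)\mid\mathbf W(0)]\le\Gamma_T$. The first bound follows from Jensen's inequality and (15).

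For the second bound we may assume $T\ge16$. Call a node *lagging* if it has no success in the $T$ slots and its window at time $T$ is at most $\sqrt T$. The mean time until a node either succeeds or has a window above $\sqrt T$ is at most $\sum_{w_j\le\sqrt T}w_j\le r\sqrt T/(r-1)$. Hence, for every $T\ge1$,
$$\Pr[i\text{ is lagging}\mid\mathbf W(0)]\le\frac{r}{(r-1)\sqrt T}\,1\{W_i(0)\le\sqrt T\}.\tag{16}$$
Some node is therefore lagging with probability at most
$$E\min\{1,CT^{-1/2}\Gamma_{\sqrt T}\}\le CT^{-1/4}\sqrt{\ln T}.$$

If no node is lagging, the state at time $T$ satisfies
$$\hat n_{T^{1/4}}\le M(T)+\tfrac32T^{-1/4}\Gamma_{\sqrt T}.$$
By (15), the last term exceeds 1 with probability at most $CT^{-1/8}\sqrt{\ln T}$. So $1+\hat n_{T^{1/4}}\le2(1+M(T))$ outside an event of probability at most $C/\ln T$. Finally, (13) and (15) give
$$E\left[\frac1{1+\hat n_{T^{1/4}}}\right]\le\frac1N+C(\ln T)^{-3/2}\sqrt{\ln T}.\qquad∎$$

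### 4.3 Service Time in Progress

**Theorem 2:** In the stationary saturated network with $r_0>r>1$, for all $N\ge2$ and $y\ge2$,
$$\Pr[Y\le y]\le C\sqrt{\frac{\ln y}{N}},\qquad\Pr[Y>y]\le Cy^{-c(r_0-r)/N}.$$
If $r_0\le2r$, the constants in the second bound depend only on $r$.

*Proof.* The event $Y\le y$ requires node 1 to transmit within $y$ slots. Since $\Gamma_y\le N$, its probability is at most $E[\Gamma_y]/N\le E\sqrt{\Gamma_y}/\sqrt N$. Now apply (15).

For the second bound, put $T=\lfloor y/2\rfloor$. If $Y>y$, node 1 has no success in at least one of the intervals $[-T,-1]$ and $[0,T-1]$. By stationarity and (16),
$$\Pr[Y>y]\le2\Pr[W_1>\sqrt T]+CT^{-1/2}.$$
The claim follows from (14), after reducing $c$. ∎

An alternative definition of non-starvation mentioned in [1] is $\Pr[Y>y_{\rm target}]<\varepsilon$. By Theorem 2, for each fixed $\varepsilon\in(0,1)$ the smallest attainable target is $e^{\Theta(N)}$.

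### 4.4 Persistence of Unfairness

The function $Z$ fluctuates from slot to slot, but a slowly changing function responds only to its time average.

**Observation 5:** Let $\beta>0$, $T'\ge e^{\beta N}$ and $\bar Z=R_{T'}Z$. For bounded $g$ and all $k$, with $C$ depending also on $\beta$,
$$\bar Z\ge-C/N,\qquad E[\bar Z^2]\le C/N,\tag{17}$$
$$\big|E[gZ]-E[g\bar Z]\big|\le rT'E|\Delta g|,\tag{18}$$
$$E\big[|\bar Z|\,n_{\ge k}\big]\le E[n_k]+\frac CNE[n_{\ge k}]+\frac{CNT'}{w_k}.\tag{19}$$

*Proof.* By (9), $\bar Z\ge-a\omega\sqrt{1+N}\ge-C/N$. Hence $|\bar Z|\le\bar Z+C/N$. Together with (12) and $|\bar Z|\le r$, this gives (17).

Let $\tau$ have mean $T'$. By stationarity, the difference in (18) is the expectation of $[g(\mathbf W(\tau))-g(\mathbf W(0))]Z(\mathbf W(\tau))$. The triangle inequality gives (18).

Since $f_k$ is bounded, $E[\mathcal Lf_k]=0$. Then (4) and (12) give $E[n_{\ge k}Z]\le E[n_k]$. Combining this with (18) and $|\bar Z|\le\bar Z+C/N$ proves (19). ∎

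Let $D_i$ be the number of packets that node $i$ delivers in $T$ slots, and let $\bar D=\sum_iD_i/N$. We measure unfairness by
$$\mathcal U(T)=\frac1{2ST}\sum_iE|D_i-\bar D|\in[0,1].$$
This is the expected number of deliveries that must be reassigned to equalize the nodes, divided by the expected total.

**Theorem 3:** In the stationary saturated network with $r_0>r>1$, for all $N\ge2$ and integers $T\ge2$,
$$1-C\sqrt{\frac{\ln T}N}\le\mathcal U(T)\le CT^{-c/N}.$$

*Proof.* The unserved nodes give $\sum_i|D_i-\bar D|\ge2\bar D(N-M(T))$. Since $N\bar D\le T$, we get $\mathcal U(T)\ge1-E[M(T)]/(SN)$. The lower bound follows from $M\le\sqrt{NM}$, Theorem 1 and (12).

For the upper bound we may assume $\ln T\ge C_*N$, where $C_*\ge16$ is a large constant. At least $N$ stages then satisfy $T^{1/4}<w_k\le T^{1/2}$. By (14), one of them has
$$E[n_k]+E[n_{\ge k}]/N\le CT^{-c/N}.$$
Fix this $k$ and a node $i$. Put $T'=T^{1/8}$, $f=W_i1\{B_i\le k\}$ and $g=1\{B_i\ge k\}$. By (5), $Z=\bar Z-T'\mathcal L\bar Z$, so (3) becomes
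$$\kappa s_i-Z=\mathcal Lf+T'g\mathcal L\bar Z-rs_ig+1\{B_i=k\}-g\bar Z.$$
We sum over the $T$ slots and bound the expected absolute value of each sum.

- The sum of $\mathcal Lf$ is a boundary term of size at most $w_k$, minus a martingale with variance at most $Cw_k$ per slot. It contributes at most $CT^{3/4}$.
- The sum of $g\mathcal L\bar Z$ differs from the sum of $g\Delta\bar Z$ by a martingale with bounded increments. Summation by parts and $E|\Delta g|\le r/w_k$ give the bound $C(\sqrt T+1+T/w_k)$. After multiplication by $T'$, this is at most $CT^{7/8}$.
- The term $rs_ig$ contributes at most $rT/w_k\le rT^{3/4}$.
- By symmetry and (19), the last two terms contribute at most $C(T/N)(T^{-c/N}+NT^{-1/8})$.

Moreover, $D_i$ differs from the sum of $s_i$ by a martingale with variance at most $T$. Since $N\le T^{1/16}$, we conclude that
$$E\Big|\kappa D_i-\sum_{t<T}Z(\mathbf W(t))\Big|\le C\,\frac TN\,T^{-c/N}.$$
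The sum of $Z$ is the same for all nodes, so the triangle inequality gives the upper bound. ∎

## 5. Effect of the Initial Window on the Growth Rate

**Theorem 4:** Fix $r_0>r>1$. In the stationary saturated network,
$$\liminf_{N\to\infty}\frac{E[\ln Y]}{E[X]}\ge\frac{\ln r}{r_0-r},\qquad \liminf_{N\to\infty}\frac{E[\ln Y]}{N}\ge\frac{r_0-1}{r_0-r}\cdot\frac{\ln r}{r_0S_s}.\tag{20}$$

Both bounds are strictly larger than the proxy values in (1). The idea is that, by (4), the number of nodes per stage near rank $m$ averages $E[\kappa s-mZ]=\kappa S(1-m/N)$. By convexity, fluctuations of this density can only increase the mean spacing of the nodes.

To make this precise, fix $\alpha\in(0,1/2)$, and use Observation 5 with $T'=r^{\alpha N/2}$. The constants $C$ may now depend on $\alpha$.

### 5.1 Occupancy of the High Stages

**Observation 6:** For all $k\ge\alpha N$, we have $E[n_k^4]\le E[(f_k/w_k)^4]\le C$.

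*Proof.* Define
$$V=\frac1{w_k}\sum_{j\le k}r^{j-k}f_j,\qquad\nu=\sum_{j\le k}r^{j-k}n_{<j}.$$
Then $f_k/w_k\le V\le Cf_k/w_k$, and $0\le V,\nu\le CN$. By (4),
$$w_k\mathcal LV\le C-\nu Z-f_k/w_k\le C-\nu Z-cV.$$

A transmission by node $i$ changes $w_kV$ by at most $CW_i$ if $B_i\le k$, and by at most $C$ otherwise. Transmissions are independent, and $N^2\le Cw_k$. Hence $|\Delta V|\le C(V+1)$, and
$$E[(\Delta V)^2\mid\mathbf W]\le C(f_k+N^2)/w_k^2\le C(V+1)/w_k.$$
Taylor's formula gives
$$w_k\mathcal L(V^4)\le-4V^3\nu Z-cV^4+C(V+1)^3.$$

We also have $E|\Delta V|\le CN/w_k$ and $E|\Delta\nu|\le rN(k+1)/w_k$. By (17) and (18),
$$-E[V^3\nu Z]\le CE[V^3]+CT'N^4(k+1)/w_k\le CE[V^3]+C.$$
Since $V$ is bounded, $E[\mathcal L(V^4)]=0$. Therefore $E[V^4]\le CE[(V+1)^3]$, which implies $E[V^4]\le C$. ∎

### 5.2 Density of the Nodes near a Given Rank

Fix an integer $h\ge1$. Below, $o(1)$ refers to $N\to\infty$ and is uniform over $k\ge2\alpha N$.

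Suppose that $g$ is a function of $(n_{<k-h},\dots,n_{<k+1})$ with $|g|\le(1+n_{k-h}+\dots+n_k)^2$. Then
$$E[gZ]=o(1).\tag{21}$$
Indeed, the error in (18) is at most $CT'N^3/w_{k-h}=o(1)$. Also $|E[g\bar Z]|\le(E[g^2]E[\bar Z^2])^{1/2}=o(1)$, by Observation 6 and (17).

**Observation 7:** Let $k\ge2\alpha N$ and $0\le d\le h$. Let $g$ be a function of $(n_{<k},n_{\le k})$ with $|g|\le1+n_k$ and $|\Delta g|\le|\Delta n_{<k}|+|\Delta n_{\le k}|$. Then
$$\big|E[g(\kappa s-n_{<k}Z)]-E[g\,n_{k-d}]\big|\le Cr^{-d}+o(1),$$
where $C$ does not depend on $h$.

*Proof.* Put $j=k-d$. Stationarity of $gf_j$ gives
$$E[g\mathcal Lf_j]=-E[f_j(\mathbf W(1))\Delta g].$$
We have $f_j(\mathbf W(1))\le rf_j(\mathbf W(0))+r_0$. Also, $|\Delta g|$ is at most twice the number of transmitters at stages $k-1$ and above. For large $N$, Observation 6 and the Cauchy–Schwarz inequality give
$$|E[g\mathcal Lf_j]|\le2E\Big[(rf_j+r_0)\sum_{l\ge k-1}\frac{n_l}{w_l}\Big]\le Cr^{-d}.$$
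Now substitute (4). The term $rs_{\ge j}\le rN/w_j$ contributes $o(1)$. By (21), replacing $n_{<j}$ with $n_{<k}$ also costs $o(1)$. ∎

### 5.3 Proof of Theorem 4

Put $\lambda=\kappa S$, which lies in $[a,\kappa]$ by (12). Fix $\eta>0$, and define on $[0,1]$
$$\varphi(x)=\frac1{1+\eta-x},\qquad\theta(x)=(1-x)\varphi(x).$$
Thus $\varphi\le1/\eta$ is increasing and $\theta\le1$ is decreasing.

Fix an integer $K\ge2$, and let $k_1=\lceil2\alpha N\rceil$. By (14), we can choose $k_2\in[KN,(K+1)N)$ such that
$$E[n_{k_2}]+E[n_{\ge k_2}]/N\le Ce^{-cK}.$$
The constants $C$ may now depend on $\alpha$ and $\eta$, but not on $K$ or $h$.

**Splitting the Ranks**

For a set $\mathcal K$ of stages, define
$$J(\mathcal K)=E\sum_{m:\,B_{(m)}\in\mathcal K}\varphi(m/N)(\kappa s-mZ).$$
By (12), its value on the set of all stages is $\lambda\sum_m\theta(m/N)\le\lambda N$. We estimate three parts of this total.

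*Low stages.* Let $g=N^{-1}\sum_{m\le n_{<k_1}}\varphi(m/N)\,m/n_{<k_1}$, with $g=0$ if the sum is empty. Then $0\le\eta g\le1$. Observation 7, applied to $\eta g$ with $d=h$, gives
$$J([0,k_1))\ge N\,E[g(\kappa s-n_{<k_1}Z)]\ge-N\big(Cr^{-h}+o(1)\big).$$

*High stages.* Let $b=\sum_{m>n_{<k_2}}m\varphi(m/N)\le Nn_{\ge k_2}/\eta$. By (18) and (19),
$$J([k_2,\infty))\ge-E[bZ]\ge-N\big(Ce^{-cK}+o(1)\big).$$

*Middle stages.* For $k_1\le k<k_2$, let $g_k=\sum_{m:B_{(m)}=k}\varphi(m/N)$. By (21), replacing $m$ with $n_{<k}$ in the factor $\kappa s-mZ$ changes $J(\{k\})$ by $o(1)$. Observation 7, applied to $\eta g_k$, then gives
$$J(\{k\})\ge E[g_kn_{k-d}]-Cr^{-d}-o(1).$$

Adding the three parts, we obtain, for $0\le d<h$,
$$\sum_{k=k_1}^{k_2-1}E[g_kn_{k-d}]\le N\big(\lambda+Ce^{-cK}+CKr^{-d}+o(1)\big).\tag{22}$$

**Averaging over Blocks of Stages**

For $k_1\le l\le k_2-h$, put $\tilde n_l=(n_l+\dots+n_{l+h-1})/h$ and $x_l=n_{<l}/N$. Unmarked sums over $l$ run over this range.

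For $k\ge l$ we have $\varphi(x_l)n_k\le g_k$. Expanding the square therefore gives
$$\sum_l\varphi(x_l)\tilde n_l^2\le\sum_{d=0}^{h-1}\frac{2(h-d)}{h^2}\sum_{k=k_1}^{k_2-1}g_kn_{k-d}.$$
The weights sum to $1+1/h$, and each is at most $2/h$. By (22),
$$E\sum_l\varphi(x_l)\tilde n_l^2\le N\big(\lambda+Ce^{-cK}+CK/h+o(1)\big).\tag{23}$$

Each stage in $[k_1+h,k_2-h]$ belongs to exactly $h$ blocks. Since $\theta$ is decreasing and at most 1,
$$\sum_l\theta(x_l)\tilde n_l\ge\sum_{m=1}^N\theta(m/N)-n_{<k_1+h}-n_{>k_2-h}.$$
Apply (14) to the last term. Apply (15) and $n\le\sqrt{Nn}$ to the preceding one. With $C_0$ independent of $\alpha$ and $\eta$, this gives
$$E\sum_l\theta(x_l)\tilde n_l\ge N\Big(\int_0^1\theta-C_0\sqrt\alpha-Ce^{-cK}-o(1)\Big).\tag{24}$$

**Completing the Square**

By symmetry, $E[B_1]=\sum_{l\ge1}E[1-n_{<l}/N]$. Since $\theta\le1$ and $\varphi(x_l)[\tilde n_l-\lambda(1-x_l)]^2\ge0$,
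$$\lambda^2(1-x_l)\ge\lambda^2\varphi(x_l)(1-x_l)^2\ge2\lambda\theta(x_l)\tilde n_l-\varphi(x_l)\tilde n_l^2.$$
Sum over $l$, use (23) and (24), and divide by $\lambda N$. The result is
$$\frac{\lambda E[B_1]}N\ge2\int_0^1\theta-1-2C_0\sqrt\alpha-Ce^{-cK}-\frac{CK}h-o(1).$$
Let $N\to\infty$, then $h\to\infty$, then $K\to\infty$, and finally $\alpha,\eta\to0$. Since $\int_0^1\theta\to1$, we obtain
$$\liminf_{N\to\infty}\kappa S\,E[B_1]/N\ge1.$$

For every $y$, $\Pr[Y\le y\mid W_1]\le y/W_1$. So $Y/W_1$ stochastically dominates a uniform variable on $(0,1)$, and
$$E[\ln Y]\ge E[\ln W_1]-1\ge E[B_1]\ln r-1.$$
Since $E[X]=N/S$, this proves the first bound in (20).

For the second bound, note that
$$s\le\frac{r_0}{r_0-1}IG\le\frac{r_0}{r_0-1}I\ln\frac1I.$$
By (12), $E[I]\to1-1/r$. Jensen's inequality gives $\limsup_NS\le r_0S_s/(r_0-1)$. Substituting this into the first bound finishes the proof. ∎

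Integrating the upper tail in Theorem 2 gives a bound in the other direction. For $r<r_0\le2r$, there is a constant $C(r)$ such that
$$\frac{\ln r}{r_0-r}\le\liminf_{N\to\infty}\frac{E[\ln Y]}N\le\limsup_{N\to\infty}\frac{E[\ln Y]}N\le\frac{C(r)}{r_0-r}.\tag{25}$$
Thus the divergence in (20) as $r_0\downarrow r$ has the correct order.

## 6. Conclusions

For fixed $r_0>r>1$, the stationary saturated Aloha network serves of order $\min\{N,\ln T\}$ nodes in $T$ slots. The service time in progress at a typical node is $e^{\Theta(N)}$, and so is the time needed to equalize the throughputs. In a large network, starvation is therefore the ordinary condition of a node. The proxy system suggests the right order of $\ln Y$, but by (20) it underestimates the growth rate, and by (25) the ratio of the two rates can be arbitrarily large.

These are steady-state results, and they do not describe a short run from a cold start. If all nodes begin at stage 0, then $\mathcal LW_1\le r-1$ gives $W_1(t)\le t^2$ with probability at least $1-C/t$. In steady state, (15) bounds the probability of the same event by $C\sqrt{(\ln t)/N}$. A simulation started in this way thus needs exponentially many slots to approach the steady state.

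We have not proved that the first bound in (20) is an equality. We conjecture that it is, and that $(\ln Y)/E[X]$ converges in distribution to an exponential variable with mean $\ln r/(r_0-r)$.
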